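# Sequential Compressed Sensing by a Running Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the support recovery theorem of Haupt, Baraniuk, Castro and Nowak for adaptive compressed sensing. It rests on one count: if each vote on an index errs with probability at most $1/16$, then a majority of $t$ votes errs with probability at most $2^{-t}$. For a procedure with a single loop, this count bounds the missed components, the false discoveries and the sensing energy at once. The resulting guarantee has no iterated logarithms, allows both signs, and holds for every sparsity level. The same count also proves the theorem for the original two-stage procedure.**

***Index Terms*—Adaptive sensing, compressed sensing, support recovery, majority vote**

## I. Introduction

Let $\mathbf{x}\in\mathbb{R}^n$ have support $\mathcal{S}$ of size at most $k$, and put $x_{\min}=\min_{i\in\mathcal{S}}|x_i|$. We wish to identify $\mathcal{S}$ from observations

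$$\mathbf{y}_t=\mathbf{A}_t\mathbf{x}+\mathbf{w}_t,\qquad t=1,2,\ldots$$

The entries of $\mathbf{w}_t$ are i.i.d. $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$, independent of $\mathbf{A}_t$ and of all earlier steps. Each row counts as one measurement, and the sensing energy is limited by

$$\mathbb{E}\sum_t\|\mathbf{A}_t\|_F^2\le M. \tag{1}$$

Matrices fixed in advance require $x_{\min}$ of order $\sqrt{(n/M)\sigma^2\log n}$ [3]. Weaker signals can be recovered if $\mathbf{A}_t$ may depend on earlier observations. Haupt, Baraniuk, Castro and Nowak [1, Theorem 1] showed this with a two-stage procedure called Sequential Compressed Sensing (SCS). For fixed $\delta\in(0,1)$, their theorem makes three assertions:

1. SCS takes $O(k\max\{\log k\log\log n,\log n\})$ measurements.
2. It returns $\mathcal{S}$ with probability at least $1-\delta$ once $x_{\min}$ exceeds a constant multiple of $\sqrt{(n/M)\sigma^2(\log k+\log\log_2\log n)}$.
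3. It satisfies (1) when $n$ is large and $k\le n/\log_2\log n$.

Their proof treats $\mathbf{x}\ge0$, with a remark that this restriction can be lifted. It analyzes the first stage by symmetry, a Gaussian tail bound and Hoeffding's inequality. It then conditions on the success of that stage and imports a recovery result from [6] for the second.

We show that none of these steps is needed to obtain the three guarantees. It suffices to repeat one experiment at one amplitude, and to stop measuring an index when it loses its majority. The analysis uses only the union bound and Markov's inequality.

## II. Main Result

The procedure just described is Algorithm 1 in the next section. Like SCS, it is given only $n$, $k$, $M$ and $\delta$.

**Theorem 1.** *Let $1\le k\le n$ and $\delta\in(0,1)$. Algorithm 1 takes at most $32k\log_2(20n/\delta)$ measurements. If $\mathbf{x}$ has at most $k$ non-zero entries, of any signs, and*

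$$x_{\min}\ge40\sqrt{\frac nM\,\sigma^2\log_2\frac{40k}{\delta}},$$

*then the algorithm satisfies (1) and returns $\mathcal{S}$ with probability at least $1-\delta$.*

For fixed $\delta$ this gives all three guarantees, without the iterated logarithms and without restrictions on $n$ and $k$. Of the noise distribution, the proof uses only that each entry has second moment at most $\sigma^2$.

The theorem in [1] names a particular procedure, so we also prove it for that procedure.

**Theorem 2** ([1, Theorem 1]). *Assertions 1–3 hold for SCS and every $\mathbf{x}\ge0$ with $k<n$ non-zero entries.*

Here SCS is as stated in Section III-C, where two misprints in [1] are corrected. Appendix C shows that the theorem is false if either is left in place.

## III. Running Majority Algorithm

The parts of the algorithm are known. Withdrawing energy from unpromising indices is the principle of distilled sensing [5], which [1] combined with sparse random matrices. Such matrices, and the use of medians or majorities over repetitions, come from sketching [9], [10]. Marking the largest rows and keeping the indices marked at least half of the time is the location step of the sparse Fourier algorithm of Hassanieh, Indyk, Katabi and Price [11]. Testing after every observation goes back to Wald [12], and is applied to direct observations of each coordinate in [7], [8]. Our contribution is the combination, in which one elementary estimate controls both error and energy.

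The closest later work, and the simplest alternative to [1] that we know, is the bisection procedure of Malloy and Nowak [2]; see also [13]. For $\mathbf{x}\ge0$ it already attains the amplitude $\sqrt{(n/M)\sigma^2\log k}$, with better constants and fewer measurements than Theorem 1. This order matches Castro's lower bound for the expected number of support errors [4].

The bisection argument needs a hierarchy of dyadic partitions, a schedule of increasing amplitudes, and Gaussian tails to turn that schedule into summable error probabilities. Ours needs none of these. Moreover, [2] does not analyze SCS, and because of cancellation its exact recovery guarantee for signed signals costs order $k^2$ measurements [2, Sec. III-C].

### A. Measurement Matrices

At step $t$ there is a set $\mathcal{I}_t$ of *active* indices. Each $i\in\mathcal{I}_t$ independently picks a uniform row $h_t(i)\in\{1,\ldots,32k\}$. The matrix $\mathbf{A}_t$ has the entry $\alpha$ at each position $(h_t(i),i)$ and zeros elsewhere. Hence $\|\mathbf{A}_t\|_F^2=\alpha^2|\mathcal{I}_t|$.

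### B. Voting and Refinement

> **Algorithm 1: Running Majority.**
>
> **Input:** $n,k,M,\delta$.
>
> **Parameters:** $L=\lceil\log_2(5k/\delta)\rceil$, $\;T=L+\lceil\log_2(n/k)\rceil$, $\;\alpha^2=\dfrac{M}{n(L+2)}$, $\;\mathcal{I}_1=\{1,\ldots,n\}$.
>
> **For** $t=1,\ldots,T$:
>
> 1. Draw $\mathbf{A}_t$, observe $\mathbf{y}_t$, and mark the $2k$ rows where $\mathbf{y}_t$ is largest in magnitude. Break ties by row number.
> 2. Give each active $i$ the vote *yes* if row $h_t(i)$ is marked, and *no* otherwise.
> 3. If $t\ge L$, discard each active index with at most $t/2$ yes votes so far. The remaining indices form $\mathcal{I}_{t+1}$.
>
> **Output:** $\widehat{\mathcal{S}}=\mathcal{I}_{T+1}$.

A vote is *wrong* if it is a no for $i\in\mathcal{S}$ or a yes for $i\notin\mathcal{S}$.

### C. The Two-Stage Procedure

This subsection is needed only for Theorem 2. For $n\ge3$, SCS sets

$$s=\lceil\log_2\log n\rceil,\qquad \tau_1=\Big\lceil3\log\frac{2ks}{\delta}\Big\rceil,\qquad \alpha^2=\frac{M}{6n\tau_1},$$

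$$\tau_2=\Big\lceil32\max\Big\{9\log\frac{8k}{\delta},\ \log\frac{8(n-k)}{\delta}\Big\}\Big\rceil.$$

Its matrices are as in Section III-A, but with $6k$ rows and an independent fair sign on each column. The vote of an active index $i$ is $\operatorname{sgn}((\mathbf{A}_t^T\mathbf{y}_t)_i)$.

All indices start active. The first stage has $s$ blocks of $\tau_1$ steps, and an index survives a block if its votes in that block have positive sum. The second stage is one block of $\tau_2$ steps. It outputs the active indices whose votes in that block sum to more than $\tau_2/4$.

Apart from rounding, which the analysis in [1] disregards, this differs from the printed algorithm in two places. There the final threshold appears as $1/4$ instead of $\tau_2/4$, and $\tau_1$ has no leading constant. The estimates in [1] call for the constant $36$, whereas $3$ suffices here.

## IV. Proof of Main Result

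We use the familiar count behind majority voting. Suppose that, given any history, an active index $i$ receives a wrong vote with probability at most $p$. Inactive indices receive no votes. Conditioning in time order shows that $i$ receives wrong votes at all of $j$ specified steps with probability at most $p^j$. Since $\tau$ steps have $2^\tau$ subsets,

$$\Pr(i\text{ receives at least }a\text{ wrong votes in }\tau\text{ given steps})\le2^\tau p^a. \tag{2}$$

The votes need not be independent, and earlier decisions need not have been correct. The two lemmas below supply the value of $p$. They are proved in the Appendix.

### A. Proof of Theorem 1

**Lemma 1.** *In Algorithm 1, suppose $\alpha x_{\min}\ge40\sigma$. Given any history, each active index receives a wrong vote with probability at most $1/16$.*

The lemma applies because $L+2\le\log_2(40k/\delta)$. At a step $t\ge L$, discarding an index in $\mathcal{S}$ or retaining an index outside $\mathcal{S}$ requires at least $t/2$ wrong votes. By (2), for each index this has probability at most

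$$2^t\,16^{-t/2}=2^{-t}. \tag{3}$$

Summing over indices and steps gives

$$\Pr(\widehat{\mathcal{S}}\ne\mathcal{S})\le k\sum_{t\ge L}2^{-t}+n2^{-T}\le3k2^{-L}\le\delta.$$

The same bound (3) gives $\mathbb{E}|\mathcal{I}_{t+1}|\le k+n2^{-t}$ for $t\ge L$. Also $k(T-L)\le n$, because $\lceil\log_2u\rceil\le u$ for $u\ge1$. The expected energy is therefore

$$\alpha^2\sum_{t=1}^T\mathbb{E}|\mathcal{I}_t|\le\alpha^2\big(nL+k(T-L)+n2^{1-L}\big)\le\alpha^2n(L+2)=M.$$

Finally, there are $32kT\le32k\log_2(20n/\delta)$ measurements. ∎

### B. Proof of Theorem 2

The symmetry and collision observations in the next lemma are those of [1]. The simplification is that (2) protects the support in both stages, so no recovery result is imported. For $i\in\mathcal{S}$, call any vote other than $+1$ wrong.

**Lemma 2.** *In SCS, given any history, the vote of an active $i\notin\mathcal{S}$ is a fair sign. If $\alpha^2x_{\min}^2\ge12\sigma^2$, the vote of an active $i\in\mathcal{S}$ is wrong with probability at most $1/8$.*

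*Measurements.* There are $6k(s\tau_1+\tau_2)=O(k(s\log k+\log n))$ of them, which is Assertion 1.

*Recovery.* The hypothesis of Lemma 2 reads $x_{\min}^2\ge72(n/M)\sigma^2\tau_1$, which has the form required in Assertion 2. To be discarded, an index in $\mathcal{S}$ needs $\tau_1/2$ wrong votes in a first-stage block or $3\tau_2/8$ in the last block. By (2), these events have probabilities at most $2^{-\tau_1/2}$ and $2^{-\tau_2/8}$.

An active index outside $\mathcal{S}$ passes the last test when a sum $V$ of $\tau_2$ independent fair signs exceeds $\tau_2/4$. Markov's inequality for $e^{V/4}$ bounds this probability by $(e^{-1/16}\cosh\frac14)^{\tau_2}\le e^{-\tau_2/32}$. Hence

$$\Pr(\widehat{\mathcal{S}}\ne\mathcal{S})\le ks\,2^{-\tau_1/2}+k\,2^{-\tau_2/8}+(n-k)e^{-\tau_2/32}\le\frac\delta2+\frac\delta8+\frac\delta8.$$

*Energy.* An index outside $\mathcal{S}$ survives each block with conditional probability at most $1/2$. It is therefore active for at most $2\tau_1+\tau_2/\log n$ steps in expectation. An index in $\mathcal{S}$ is active for at most $s\tau_1+\tau_2$ steps. So the expected energy is at most

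$$\frac M6\left[2+\frac{ks}{n}+\frac{\tau_2}{\tau_1}\Big(\frac1{\log n}+\frac kn\Big)\right].$$

We have $\tau_2\le289\tau_1+32\log(n/k)$ and $\log(n/k)\le\min\{\log n,n/k\}$. The last term in the bracket is thus at most $289(1/\log n+k/n)+64/\tau_1$. This tends to zero as $n\to\infty$, uniformly over $k\le n/\log_2\log n$. In that range the bracket is at most $3+o(1)$, which gives Assertion 3. ∎

## Appendix

### A. Proof of Lemma 1

Condition on the history and omit the subscript $t$.

If $i\notin\mathcal{S}$, then $\mathbf{y}$ does not depend on $h(i)$. So row $h(i)$ is marked with probability $2k/(32k)=1/16$.

Now let $i\in\mathcal{S}$. At least $k$ of the $2k$ marked rows contain only noise, so every unmarked entry of $\mathbf{y}$ has magnitude at most $\|\mathbf{w}\|_2/\sqrt k$. A wrong vote therefore requires either that another active index of $\mathcal{S}$ picks row $h(i)$, or that

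$$\alpha|x_i|\le|w_{h(i)}|+\|\mathbf{w}\|_2/\sqrt k.$$

The first event has probability at most $1/32$. In the second, the left side is at least $40\sigma$, and the right side has root mean square at most $(1+\sqrt{32})\sigma<7\sigma$. Markov's inequality for its square bounds the probability by $(7/40)^2<1/32$. ∎

### B. Proof of Lemma 2

Condition on the history, and let $z$ be the sign of column $i$. Write $y_{h(i)}=\alpha zx_i+u$, where $u$ is independent of $z$ and almost surely non-zero. The vote is $\operatorname{sgn}(\alpha x_i+zu)$, which is a fair sign if $x_i=0$.

If $x_i>0$, the vote is wrong with probability $\frac12\Pr(|u|\ge\alpha x_i)$. We have $u=w_{h(i)}$ unless another active index of $\mathcal{S}$ picks row $h(i)$, which has probability at most $1/6$. By Markov's inequality for $w_{h(i)}^2$, the vote is wrong with probability at most $\frac12(\frac16+\frac1{12})=\frac18$. ∎

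### C. Necessity of the Two Corrections

Nothing above depends on this subsection. Fix $\delta\in(0,1)$.

*The threshold.* Take $k=1$ and the final threshold $1/4$. The observations do not depend on the columns outside $\mathcal{S}$, so the votes of those indices are mutually independent fair signs. Each such index independently passes all $s+1$ tests with probability at least $4^{-s-1}\ge1/(16\log^2n)$. A false discovery therefore occurs with probability tending to one.

*The block length.* Let $n=k^2$, with $k\to\infty$ through multiples of $10$. The printed block length is then $\tau_1=(1+o(1))\log k$. Set $x_j=\lambda3^j$ for $j\le k$, with $\lambda$ so large that, with probability $1-o(1)$, all noise in the first block is below $\alpha\lambda$ in magnitude. On that event, the largest support index in a row determines the sign of the row.

In one matrix, the number of colliding pairs among the indices $k/10<j\le k$ has mean and variance at most $0.07k$. By Chebyshev's inequality, these indices occupy at least $3k/4$ rows, except with probability $O(1/k)$. So with probability $1-o(1)$ this holds throughout the first block. Condition on their columns in such an outcome.

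At each step, each $j\le k/10$ now has probability at least $1/16$ of landing in one of these rows with the opposing sign, independently over indices and steps. This happens in at least half of the steps with probability at least

$$\binom{\tau_1}{\lceil\tau_1/2\rceil}\Big(\frac1{16}\Big)^{\lceil\tau_1/2\rceil}\Big(\frac{15}{16}\Big)^{\lfloor\tau_1/2\rfloor}=\Big(\frac{15}{64}\Big)^{(1/2+o(1))\tau_1}\ge k^{-3/4}$$

for large $k$. Hence some index of $\mathcal{S}$ is discarded with probability tending to one, however large $\lambda$ is.
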